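\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Smooth Time-Invariant Safety-Critical Control of Non-Affine and Cascaded Systems on Open Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a system is not affine in its input, a control Lyapunov function need not yield a continuous stabilizing feedback. We show that reciprocal control barrier functions (CBFs) have no such defect. Consider any continuous control system, with disturbances in a compact set, whose input values can be joined by smooth paths. An open set can be kept invariant for all time by smooth time-invariant feedback if and only if it carries a proper reciprocal CBF. This in turn holds if and only if a locally bounded, possibly discontinuous, time-invariant feedback achieves the same in the sense of Krasovskii. The proof corrugates the barrier, using its own value as a fast phase. We then backstep barriers through non-affine kinetics with unbounded control authority, without a CBF for the kinematics. With $m$ velocities, a safe virtual controller may be discontinuous and may have up to $m-1$ internal states of at most exponential growth. In particular, for $m\ge2$, a time-varying velocity command that is safe from every initial time gives a smooth time-invariant force feedback that is safe from every initial velocity. The kinetic layer is essential: we give a system in $\R^5$ that has a safe time-varying feedback and no safe time-invariant one.
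\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{rtstein's} theorem \cite{artstein} turns a control Lyapunov function (CLF) of a control-affine system into a stabilizing feedback that is smooth away from the origin. Without the affine structure it gives only a relaxed feedback, and a continuous one may fail to exist even for scalar systems \cite{ss}. Because of this obstruction and that of Brockett \cite{brockett}, stabilization theory relies on discontinuous and time-varying feedback \cite{cr}.

Safety-critical control has inherited the affine hypothesis. A control barrier function (CBF) certifies that a safe input exists at each state. For affine systems these inputs form a convex set, and a quadratic program (QP) selects one continuously \cite{ames,jankovic}. For other systems, no general way of assembling them into a continuous feedback is available, as pointed out in \cite{bundles}. In \cite{desa}, a non-affine system is given that has a CBF on a closed disc and no continuous feedback satisfying the barrier condition there. Related obstructions are proved in \cite{kk}. Integral CBFs \cite{icbf} accommodate non-affine dynamics by making the controller dynamic.

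The same issue limits backstepping. In \cite{hw}, Han and Wang lift a reciprocal CBF from a kinematic model to a force-controlled one, and use it to design a time-invariant safe controller for a nonholonomic robot. Their lifted barrier is finite at every velocity. The construction needs affine kinematics, a kinematic CBF, and a differentiable time-invariant virtual controller. Backstepping of zeroing CBFs also starts from a smooth virtual controller \cite{taylor,further,iss}, and the reciprocal construction for strict-feedback systems in \cite{scaling} assumes nonvanishing input channels. It is natural to ask which of these hypotheses safety really needs.

We study this question on open safe sets, the natural domain of reciprocal barriers. Throughout, any two input values are assumed to be joined by a smooth path of input values. The contributions are as follows.
\begin{enumerate}
\item[(i)] A barrier inequality that is solvable pointwise is solved by a smooth feedback after an arbitrarily $C^0$-small change of the barrier (Theorem \ref{thm:sel}). Hence proper reciprocal CBFs, smooth safe feedback, and discontinuous safe feedback in the Krasovskii sense exist for exactly the same systems (Theorem \ref{thm:eq}). For compact input sets, the construction also turns a proper CLF into a smooth safe stabilizer, provided some smooth feedback already decreases the CLF near the target and at the rest points of the convexified system (Proposition \ref{prop:stab}).

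\item[(ii)] A cascade with $m$ velocities and unbounded authority over them has a smooth time-invariant safe feedback whenever its kinematics have a safe virtual controller with fewer than $m$ internal states of at most exponential growth (Theorem \ref{thm:back}). That controller may be discontinuous, and for $m\ge2$ it may be time-varying.

\item[(iii)] Without the kinetic layer, time dependence cannot always be removed (Proposition \ref{prop:clock}). Thus a cascade can have a proper reciprocal CBF when its kinematic model has none.
\end{enumerate}
These are existence results. The feedback laws may vary rapidly and need not extend to the boundary, and trajectories may approach the boundary as $t\to\infty$. Example 1 shows that the last two features cannot be avoided in general.

The proof of Theorem \ref{thm:sel} uses the corrugation device of convex integration \cite{em}. Coron and Rosier \cite{cr} use time dependence to convert discontinuous feedback into continuous feedback. The observation made here is that, for safety, the barrier can take the place of time: an input that violates the barrier inequality must move the state across the level sets of the barrier.

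Section \ref{sec:cbf} fixes the definitions and gives the basic construction. Section \ref{sec:main} contains the main results, Section \ref{sec:ex} gives three examples, and Section \ref{sec:con} concludes.

\section{Constructions of Feedback from CBFs}\label{sec:cbf}

\subsection{Control Barrier Functions and Safety}

Consider the system
\begin{equation}\label{eq:sys}
\dot z=F(z,u,e),\qquad z\in Z,\quad u\in U,\quad e\in E.
\end{equation}
Here $Z$ is a smooth manifold without boundary, typically the interior of an admissible set $\mathcal C\subset\R^n$. The disturbance set $E$ is a nonempty compact metric space, possibly a single point. The map $F$ is continuous, with $F(z,u,e)\in T_zZ$. Smooth means $C^\infty$.

The input set $U$ is a nonempty subset of a Euclidean space, and \emph{any two points of $U$ are joined by a smooth path in $U$}. Convex sets, connected submanifolds, and the union of the coordinate axes all qualify.

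For a smooth function $V$, the worst-case derivative
\[
DV(z,u):=\max_{e\in E}\,dV(z)F(z,u,e)
\]
is continuous in $(z,u)$.

A \emph{feedback} is a map $k:Z\to U$, not necessarily continuous, that sends compact sets into compact subsets of $U$. Let $\bar k(z)$ be the set of all limits of sequences $k(z_i)$ with $z_i\to z$. A \emph{solution} of the closed loop is a Krasovskii solution, that is, a locally absolutely continuous curve with
\begin{equation}\label{eq:inc}
\dot z\in\mathcal F(z):=\operatorname{conv}F(z,\bar k(z),E)
\end{equation}
almost everywhere. The map $\mathcal F$ is upper semicontinuous, with nonempty compact convex values. For continuous $k$ and no disturbance, these are the classical solutions.

\begin{definition}[Safety]
A feedback is \emph{safe} if every solution defined on a bounded interval $[0,T)$ stays in a compact subset of $Z$. A time-varying feedback $k(t,z)$ is safe if it is safe for \eqref{eq:sys} augmented by $\dot t=1$ on $\R\times Z$.
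\end{definition}

Under a safe feedback, every solution from every initial condition continues in $Z$ for all future time.

\begin{definition}[CBF]
A \emph{(proper reciprocal) CBF} is a smooth function $B:Z\to\R_{>0}$ with compact sublevel sets such that
\begin{equation}\label{eq:cbf}
\inf_{u\in U}DB(z,u)<1\qquad\text{for all }z\in Z.
\end{equation}
\end{definition}

\begin{remark}\label{rem:def}
The usual right-hand side in \eqref{eq:cbf} is $\alpha_B(1/B)$ with $\alpha_B\in\mathcal K$ \cite{ames,hw}. This makes no difference to existence. Indeed, $B$ has a positive minimum, so $\alpha_B(1/B)$ is bounded and a multiple of $B$ satisfies \eqref{eq:cbf}. Conversely, if $B$ satisfies \eqref{eq:cbf}, then $\sqrt B$ satisfies the usual inequality with $\alpha_B(s)=s$. Properness includes the requirement $B\to\infty$ at $\partial\mathcal C$, and it also excludes finite escape.

Zeroing CBFs provide examples. Suppose that there is no disturbance, $h$ is smooth, $\{h\ge0\}$ is compact, and $\sup_u\dot h\ge-ch$ with $c>0$. Then $(2c)^{-1}\ln(1/h)$ plus a constant is a CBF on $\{h>0\}$.
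\end{remark}

\subsection{Corrugation of a Barrier}

To pass continuously between two safe inputs, a feedback may have to use unsafe ones. We confine these to thin layers, and we flatten the barrier on the layers so that every input is acceptable there. The following profiles describe the layers.

\begin{lemma}\label{lem:prof}
For each $\lambda>0$ there are smooth functions $\rho(b,\tau)$ and $\chi(b,\tau)$ on $\R^2$, of period one in $\tau$, such that:
\begin{enumerate}
\item[(a)] $0\le\chi\le1$, $0\le\rho\le1+\lambda$, and $\int_0^1\rho(b,\tau)\,d\tau=1$;
\item[(b)] $\rho=0$ wherever $0<\chi<1$;
\item[(c)] $\rho(-2,\cdot)=1$, $\chi(-2,\cdot)=0$, and $\chi(2,\cdot)=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $y:=b+\cos2\pi\tau$ and let $0<s<1/2$. Take smooth functions $\chi$ and $\rho_0$ of $y$, with values in $[0,1]$, as follows: $\chi=0$ for $y\le-s$, $\chi=1$ for $y\ge s$, $\rho_0=0$ for $|y|\le s$, and $\rho_0=1$ for $|y|\ge2s$. The measure of $\{\tau\in[0,1]:|y|<2s\}$ tends to zero with $s$, uniformly in $b$. For small $s$ we therefore have $\int_0^1\rho_0\,d\tau\ge1/(1+\lambda)$ for all $b$. Set $\rho:=\rho_0/\int_0^1\rho_0\,d\tau$.
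\end{proof}

We allow a right-hand side $a(z)$ of either sign, so that the result applies to CLFs too.

\begin{theorem}[Smooth selection]\label{thm:sel}
Let $V:Z\to\R$ and $k_0:Z\to U$ be smooth, and let $a:Z\to\R$ and $\varepsilon:Z\to\R_{>0}$ be continuous. Let $O$ be an open set containing
\[
S:=\{z:DV(z,k_0(z))\ge a(z)\}.
\]
Suppose that at each $z\in S$ we have $\inf_uDV(z,u)<a(z)$ and at least one of the following:
\begin{enumerate}
\item[(H1)] $a(z)>0$;
\item[(H2)] $U$ is compact and $0\notin\operatorname{conv}F(z,U,E)$.
\end{enumerate}
Then there are smooth maps $\tilde V:Z\to\R$ and $k:Z\to U$, equal to $V$ and $k_0$ outside $O$, such that on all of $Z$
\begin{equation}\label{eq:sel}
|\tilde V-V|<\varepsilon,\qquad D\tilde V(z,k(z))<a(z).
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: local data.} Near each $z_0\in S$ there is a smooth function $P$ with $DP(z,u)<a(z)$ for \emph{all} $u\in U$. Under (H1), take $P=0$. Under (H2), separation and scaling give a covector $p$ with $pF(z_0,u,e)<a(z_0)$ on the compact set $U\times E$, and we take $P$ with $dP(z_0)=p$.

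The set $S$ is closed. We can therefore choose closed coordinate balls $N_j\subset O$, $j\ge1$, locally finite in $Z$, and compact sets $K_j\subset\operatorname{int}N_j$ whose interiors cover $S$. We take the balls so small that there are $u_j\in U$ and smooth $P_j$ with
\[
DV(z,u_j)<a(z),\qquad DP_j(z,u)<a(z)
\]
for all $z\in N_j$ and $u\in U$. Define the closed sets
\[
A_0:=Z\setminus\textstyle\bigcup_j\operatorname{int}K_j,\qquad A_j:=A_{j-1}\cup K_j .
\]
Starting from $(V_0,k_0):=(V,k_0)$, we construct smooth pairs $(V_j,k_j)$ such that
\begin{align}
DV_j(z,k_j(z))&<a(z)&&\text{for }z\in A_j,\label{eq:I}\\
DV_j(z,u_i)&<a(z)&&\text{for all $i$ and }z\in N_i.\label{eq:II}
\end{align}
Both hold for $j=0$. The $j$th step will change the pair only inside $N_j$, with $|V_j-V_{j-1}|<2^{-j}\varepsilon$. By local finiteness the sequence is then eventually constant near each point, and its limit satisfies \eqref{eq:sel}.

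\emph{Step 2: the modification.} There is a smooth map $H:N_j\times[0,1]\to U$ with $H(z,0)=k_{j-1}(z)$ and $H(z,1)=u_j$. To obtain it, compose $k_{j-1}$ with a contraction of the ball to its center, and then follow a smooth path to $u_j$. Both stages are parametrized to be stationary near their ends.

Let $U'$ be the compact set formed by the image of $H$ and the finitely many $u_i$ with $N_i\cap N_j\ne\emptyset$. Let $\Gamma\subset N_j\times U'$ consist of the pairs $(z,k_{j-1}(z))$ with $z\in N_j\cap A_{j-1}$ and the pairs $(z,u_i)$ with $z\in N_j\cap N_i$. This set is compact. Hence there is $c>0$ such that
\begin{equation}\label{eq:margin}
\begin{aligned}
DV_{j-1}&\le a-3c&&\text{on }\Gamma,\\
DP_j&\le a-3c&&\text{on }N_j\times U'.
\end{aligned}
\end{equation}
Put $Q:=V_{j-1}-P_j$, and choose $\lambda>0$ with $\lambda|dQ\,F|\le c$ on $N_j\times U'\times E$. Take $\rho$ and $\chi$ from Lemma \ref{lem:prof}. The function
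\[
\Phi(b,\tau):=\int_0^\tau(\rho(b,s)-1)\,ds
\]
is periodic in $\tau$ and vanishes for $b=-2$. Choose a smooth function $b:Z\to[-2,2]$ equal to $2$ on $K_j$ and to $-2$ outside a compact subset of $\operatorname{int}N_j$. For $\delta>0$, define on $N_j$
\begin{equation}\label{eq:corr}
\begin{aligned}
V_j(z)&:=V_{j-1}(z)+\delta\,\Phi\big(b(z),Q(z)/\delta\big),\\
k_j(z)&:=H\big(z,\chi(b(z),Q(z)/\delta)\big).
\end{aligned}
\end{equation}
By Lemma \ref{lem:prof}(c), these maps extend smoothly by $V_{j-1}$ and $k_{j-1}$ outside $N_j$.

\emph{Step 3: the inequalities.} With $\rho$ and $\partial_b\Phi$ evaluated at $(b,Q/\delta)$, we have
\begin{equation}\label{eq:grad}
dV_j=\rho\,dV_{j-1}+(1-\rho)\,dP_j+\delta\,\partial_b\Phi\,db .
\end{equation}
By periodicity, $\Phi$ and $\partial_b\Phi$ are bounded independently of $\delta$. Fix $\delta$ so small that $|V_j-V_{j-1}|<2^{-j}\varepsilon$ and $|\delta\,\partial_b\Phi\,db\,F|\le c$ on $N_j\times U'\times E$.

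Consider a point of $\Gamma$. If $\rho\le1$, then \eqref{eq:margin} and \eqref{eq:grad} give $DV_j\le a-2c$. If $\rho>1$, write the first two terms of \eqref{eq:grad} as $dV_{j-1}+(\rho-1)dQ$. The choice of $\lambda$ then gives $DV_j\le a-c$. Thus $DV_j<a$ on $\Gamma$, which proves \eqref{eq:II}.

To prove \eqref{eq:I}, let $z\in N_j\cap A_j$. There are three cases.
\begin{itemize}
\item If $\chi=1$, then $(z,k_j(z))=(z,u_j)\in\Gamma$.
\item If $\chi=0$, then $z\notin K_j$. Hence $z\in A_{j-1}$ and $(z,k_j(z))=(z,k_{j-1}(z))\in\Gamma$.
\item If $0<\chi<1$, then $\rho=0$. By \eqref{eq:margin} and \eqref{eq:grad}, $DV_j(z,u)\le a(z)-2c$ for every $u\in U'$, including $k_j(z)$.
\end{itemize}
This completes the induction.
\end{proof}

\section{Problem Formulation and Main Results}\label{sec:main}

The first problem is to decide when \eqref{eq:sys} has a smooth time-invariant safe feedback. The second is to obtain such a feedback for the force-controlled cascade
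\begin{subequations}\label{eq:cas}
\begin{align}
\dot z&=F(z,w,e),\label{eq:kin}\\
\dot w&=G(z,w,u,e),\label{eq:dyn}
\end{align}
\end{subequations}
on all of $Z\times\R^m$, where $w\in\R^m$ is the velocity and $u\in U$. We assume that $G$ is continuous and has \emph{unbounded authority}:
\begin{equation}\label{eq:auth}
\inf_{u\in U}\max_{e\in E}\,p^\top G(z,w,u,e)=-\infty
\end{equation}
for all $(z,w)$ and all $p\ne0$. The integrator $G=u$ of \cite{hw} satisfies \eqref{eq:auth}. So do an integrator with a dead zone and the scalar map $G=u\sin u$. No relative degree or monotonicity is assumed in either layer.

\subsection{Existence of Smooth Safe Feedback}

We need a converse statement. For Lipschitz systems it is due to Angeli and Sontag \cite{as}, and smoothing arguments for inclusions are known from \cite{cls}. We include a proof of the version used here.

\begin{lemma}\label{lem:conv}
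If $k$ is a safe feedback, then there is a smooth proper function $V\ge1$ with $DV(z,k(z))\le1/2$ on $Z$.
\end{lemma}
\begin{proof}
Embed $Z$ as a closed submanifold of some $\R^d$. Fix a nonempty compact set $K\subset Z$ and $T>0$. An \emph{$r$-path} is a continuous curve $y$ in $\R^d$ with $\operatorname{dist}(y(0),K)<r$ that consists of finitely many closed affine pieces, possibly none. For each piece there must be a point $z\in Z$ such that $\dot y\in\mathcal F(z)$ and $|y-z|<r$ throughout the piece.

We claim that, for some $r>0$, all $r$-paths of duration at most $T$ stay in the ball $\{|y|\le1/r\}$. Otherwise, for each integer $i$ there is a $(1/i)$-path that reaches norm $i$ by time $T$. For each integer $R>1+\max_K|z|$, stop the paths with $i>R$ when they first reach norm $R$. The stopped paths are uniformly Lipschitz, since $\mathcal F$ is bounded on compact sets. Along a diagonal subsequence they converge uniformly for every $R$, and their stopping times converge to some $t_R\le T$. The limits fit together into a curve $y$ in $Z$, defined on $[0,\sup_Rt_R)$, with $|y(t_R)|=R$. Uniform limits of uniformly Lipschitz approximate solutions of an upper semicontinuous inclusion with compact convex values are solutions \cite[Sec.~1.4]{ac}. Hence $y$ solves \eqref{eq:inc}, contrary to safety.

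Fix such an $r$. Let $\Theta(y)$ be the smaller of $T$ and the infimum of the durations of $r$-paths ending at $y$. Small translates of an $r$-path are $r$-paths, so $\Theta$ is upper semicontinuous, and hence measurable. It vanishes where $\operatorname{dist}(y,K)<r$ and equals $T$ where $|y|>1/r$. Appending one piece to a path shows that
\[
\Theta(y+sv)\le\Theta(y)+s
\]
whenever $z\in Z$, $v\in\mathcal F(z)$, $|y-z|\le r/2$, $s\ge0$, and $s|v|<r/2$.

Convolve $\Theta/T$ with a smooth probability density supported in the ball of radius $r/2$, and restrict the result to $Z$. This gives a smooth function $\varphi:Z\to[0,1]$ that vanishes on $K$, equals one outside a compact set, and satisfies $d\varphi(z)v\le1/T$ for $v\in\mathcal F(z)$.

Take increasing compact sets $K_j$, $j\ge1$, whose interiors cover $Z$. Let $\varphi_j$ correspond to $K_j$ and $T=2^{j+1}$. The sum $V:=1+\sum_j\varphi_j$ is locally finite and proper, and $dV(z)v\le1/2$ for $v\in\mathcal F(z)$. Since $k(z)\in\bar k(z)$, the lemma follows.
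\end{proof}

\begin{theorem}[Safety of non-affine systems]\label{thm:eq}
For system \eqref{eq:sys}, with any two points of $U$ joined by a smooth path in $U$, the following are equivalent:
\begin{enumerate}
\item[(i)] there is a CBF;
\item[(ii)] there is a smooth time-invariant safe feedback;
\item[(iii)] there is a time-invariant safe feedback, possibly discontinuous.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $B$ be a CBF. Apply Theorem \ref{thm:sel} with $V=B$, $a=1$, $\varepsilon=B/2$, $O=Z$, and constant $k_0$. The resulting function $\tilde B$ exceeds $B/2$, so it is positive and proper. Under the resulting feedback, every solution satisfies
\[
\tilde B(z(t))\le\tilde B(z(0))+t .
\]
Thus (i) implies (ii). Clearly (ii) implies (iii), and (iii) implies (i) by Lemma \ref{lem:conv}.
\end{proof}

\begin{remark}
Some connectedness of $U$ is necessary. For $\dot z=u\in\{-1,1\}$ on $(-1,1)$, the function $1/(1-z^2)$ is a CBF, but every continuous feedback is constant. Beyond the path condition, only convex hulls matter: without disturbances, \eqref{eq:cbf} depends only on $\operatorname{conv}F(z,U)$. For instance, a disturbance-free affine system with unconstrained inputs that has a safe feedback also has a smooth one that never uses two actuators at once.
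\end{remark}

\subsection{Construction of CBFs for Cascaded Systems}

\begin{definition}[Virtual controller]\label{def:virt}
A \emph{safe virtual controller of order $r\ge0$} for \eqref{eq:kin} is a safe feedback $w=k(z,\sigma)$, $v=\nu(z,\sigma)$ for the system
\begin{equation}\label{eq:ext}
\dot z=F(z,w,e),\qquad\dot\sigma=v
\end{equation}
on $Z\times\R^r$, such that $\sigma^\top\nu(z,\sigma)\le C(1+|\sigma|^2)$ for some constant $C>0$.
\end{definition}

The controller may be discontinuous, and it must be safe from every initial value of $\sigma$. Order zero is time-invariant feedback. A safe time-varying feedback has order one, with $\nu=1$.

\begin{theorem}[Backstepping]\label{thm:back}
Assume \eqref{eq:auth}, and suppose that \eqref{eq:kin} has a safe virtual controller of order $r\le m-1$. Then the cascade \eqref{eq:cas} has a CBF and a smooth time-invariant safe feedback on $Z\times\R^m$. In particular, this holds if \eqref{eq:kin} has a CBF, or if $m\ge2$ and \eqref{eq:kin} has a safe time-varying feedback.
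\end{theorem}

The idea is to store $\sigma$ in the velocity. We foliate the velocity space by leaves labeled by $\sigma$, so tightly folded that each relevant leaf passes close to the velocity that is needed. Position along a leaf is then a highly non-affine input, to which Theorem \ref{thm:sel} applies.

\begin{proof}
\emph{Step 1: a barrier with bounded critical set in $\sigma$.} Lemma \ref{lem:conv}, applied to \eqref{eq:ext}, gives a smooth proper $V_1\ge1$ with $DV_1\le1/2$ at the input $(k,\nu)$. The function $\ell(\sigma):=(4C)^{-1}\ln(1+|\sigma|^2)$ satisfies the same inequality.

Let $K_i$ be increasing nonempty compact sets whose interiors cover $Z$, and put
\[
c_i:=i+\max\{V_1(z,\sigma):z\in K_i,\ \ell(\sigma)\le i+1\}.
\]
Since $c_{i+1}\ge c_i+1$, there is a smooth function $g\ge1$ with $0\le g'\le1$ and $g(c_i)=i/2$ for $i\ge2$. Choose a smooth function $\psi$ with $|\psi'|\le1$ and $\psi(s)\ge|s|$, with equality for $|s|\ge1$. Define the smoothed maximum
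\[
V:=\tfrac12\big(g(V_1)+\ell+\psi(g(V_1)-\ell)\big).
\]
Then $V\ge g(V_1)$, so $V$ is positive and proper. Its differential is a convex combination of $g'(V_1)dV_1$ and $d\ell$. Hence $DV\le1/2$ at the input $(k,\nu)$.

Suppose that $z\in K_j$, $j\ge2$, and $\ell(\sigma)>j$. With $i:=\lfloor\ell(\sigma)\rfloor$ we have $V_1\le c_i$, so $g(V_1)\le i/2\le\ell-1$ and $V=\ell$. Therefore the closed set
\[
\Sigma:=\{(z,\sigma):\partial_\sigma V=0\}
\]
is compact over each compact subset of $Z$. (For $r=0$, $\Sigma=Z$.) At each point of $\Sigma$, the inequality
\begin{equation}\label{eq:good}
\max_{e\in E}\,\partial_zV(z,\sigma)F(z,w,e)<1
\end{equation}
holds for $w=k(z,\sigma)$.

Call a number $L\ge1+2\pi(r+1)$ \emph{adequate} at $(z,\sigma)\in\Sigma$ if $|\sigma|\le L$ and \eqref{eq:good} holds on some ball $\{|w-w^0|\le1/L\}$ with $|w^0|\le L$. Any larger number is then adequate as well. By continuity and compactness, one number is adequate at all points of $\Sigma$ over a given compact subset of $Z$. A partition of unity thus gives a smooth function $L(z)\ge1+2\pi(r+1)$ that is adequate at every $(z,\sigma)\in\Sigma$.

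\emph{Step 2: new velocity coordinates.} For $\xi\in\R^{m-r}$ and $L=L(z)$, define
\begin{equation}\label{eq:fold}
\begin{aligned}
\Omega(z,\sigma,\xi)&:=\big(L^{-3}\sigma+\gamma_L(\xi_1),\ \xi\big)\in\R^m,\\
\gamma_L(s)&:=L\big(\sin L^3s,\ \sin L^6s,\ \dots,\ \sin L^{3r}s\big).
\end{aligned}
\end{equation}
The map $(z,\sigma,\xi)\mapsto(z,\Omega)$ is a diffeomorphism of $Z\times\R^m$, because $\xi$ and then $\sigma$ can be read off from $(z,\Omega)$.

We claim that for each $(z,\sigma)\in\Sigma$ there is $\xi$ such that $w=\Omega(z,\sigma,\xi)$ satisfies \eqref{eq:good}. Start with $\xi$ equal to the last $m-r$ entries of $w^0$. For $i=1,\dots,r$ in turn, shift $\xi_1$ by at most $\pi L^{-3i}$ so that the $i$th entry of $\gamma_L(\xi_1)$ equals $w_i^0$. That entry has Lipschitz constant $L^{3i+1}$, and the later shifts total at most $2\pi L^{-3i-3}$. Its final error is therefore at most $2\pi L^{-2}$. All shifts together total at most $2\pi L^{-3}$, and $|L^{-3}\sigma|\le L^{-2}$. Consequently,
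\[
|\Omega-w^0|\le\big(1+2\pi(r+1)\big)L^{-2}\le1/L,
\]
which proves the claim.

\emph{Step 3: the lifted barrier.} Consider the auxiliary system
\begin{equation}\label{eq:aux}
\dot z=F(z,\Omega(z,\sigma,\xi),e),\qquad\dot\sigma=v,
\end{equation}
with input $(\xi,v)\in\R^m$. The function $V$ is a CBF for it: outside $\Sigma$ we use $v$, and on $\Sigma$ we use Step 2. Theorem \ref{thm:sel}, with $a=1$ and $\varepsilon=V/2$, gives a smooth positive proper function $\tilde V$ and a smooth feedback $(\xi^*,v^*)$ for \eqref{eq:aux} under which $D\tilde V<1$. Following the backstepping construction of \cite{hw}, set
\begin{equation}\label{eq:B}
B:=\tilde V(z,\sigma)+|\xi-\xi^*(z,\sigma)|^2 ,
\end{equation}
and regard $B$ as a function of $(z,w)$ through \eqref{eq:fold}. It is smooth, positive, and proper.

Where $\partial_wB\ne0$, condition \eqref{eq:auth} gives $\inf_uDB=-\infty$ for the cascade. Suppose that $\partial_wB=0$. The change of coordinates preserves $z$, so $\partial_\xi B=0$ and $\partial_\sigma B=0$. Thus $\xi=\xi^*$ and $\partial_\sigma\tilde V=0$, and $dB=\partial_z\tilde V\,dz$ at this point. For every $u$,
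\[
DB=\max_{e\in E}\,\partial_z\tilde V\,F(z,\Omega(z,\sigma,\xi^*),e)<1 ,
\]
because the term $\partial_\sigma\tilde V\,v^*$ in $D\tilde V$ vanishes. Hence $B$ is a CBF for \eqref{eq:cas}, and Theorem \ref{thm:eq} supplies the feedback.

Finally, a CBF for \eqref{eq:kin} gives a safe virtual controller of order zero by Theorem \ref{thm:eq}, and a safe time-varying feedback is one of order one.
\end{proof}

\begin{remark}
If $U$ is a Euclidean space, the cascade can serve as the kinematic model of a further layer. Theorem \ref{thm:back} therefore extends to triangular systems of any length whose added layers satisfy \eqref{eq:auth}. For the robot in \cite{hw}, $m=2$. Thus, also when a drift or a disturbance acts on its kinematics, any safe time-varying or discontinuous command for the forward and angular velocities yields a smooth time-invariant safe law for the forces.
\end{remark}

\subsection{Safety-Critical Stabilization}

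We now combine safety with stabilization of a point $z^*\in Z$. Let
\[
\mathcal R:=\{z:0\in\operatorname{conv}F(z,U,E)\}
\]
be the set of rest points of the convexified system.

\begin{proposition}\label{prop:stab}
\begin{enumerate}
\item[(i)] Suppose that \eqref{eq:sys} has a CBF, and that a smooth feedback $k_0$ defined near $z^*$ makes $z^*$ locally asymptotically stable. Then some smooth safe feedback does so too.
\item[(ii)] Let $U$ be compact. Let $V$ be a smooth proper CLF on $Z$, that is, $V(z^*)=0$, while $V>0$ and $\inf_uDV<0$ elsewhere. Suppose that a smooth map $k_0:Z\to U$ satisfies $DV(z,k_0(z))<0$ at every $z\ne z^*$ that lies in $\mathcal R$ or in some fixed neighborhood of $z^*$. Then a smooth safe feedback makes $z^*$ asymptotically stable with region of attraction $Z$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Take $\tilde B$ and $k$ from the proof of Theorem \ref{thm:eq}. On a small closed ball about $z^*$, both $k$ and $k_0$ are smoothly homotopic in $U$ to a constant, and hence to each other. Inserting a bump function in the homotopy gives a smooth feedback equal to $k_0$ near $z^*$ and to $k$ outside the ball. Under this feedback $D\tilde B$ is bounded above, so the feedback is safe.

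(ii) Apply Theorem \ref{thm:sel} on $Z\setminus\{z^*\}$ with $a=0$ and $\varepsilon=V/2$, taking for $O$ the complement of a small closed ball about $z^*$. The set $S$ avoids $\mathcal R$, so (H2) holds on $S$. The resulting pair equals $(V,k_0)$ near $z^*$ and therefore extends smoothly to $Z$. Since $V/2\le\tilde V\le3V/2$, the function $\tilde V$ is a proper strict Lyapunov function on $Z$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsubsection*{Example 1}
Consider $\dot z=z+u$ in $\R^2$ with $|u|=1$. This is the system of \cite[Ex.~4]{desa}, which has no continuous feedback satisfying a zeroing barrier condition on the closed unit disc. On the open disc, $B=1/(1-|z|^2)$ is a CBF, because $dB(0)=0$ and $u=-z/|z|$ gives $DB<0$ elsewhere. By Theorem \ref{thm:eq}, a smooth feedback of unit norm keeps the open disc invariant for all time.

This example shows the limits of Theorems \ref{thm:sel} and \ref{thm:eq}. A continuous feedback has degree zero on each circle $|z|=s$. It therefore equals $z/|z|$ somewhere on that circle, since otherwise it would be homotopic there to $-z/|z|$, which has degree one. At such a point,
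\[
DB=\frac{2s(s+1)}{(1-s^2)^2},
\]
which is unbounded as $s\to1$. So the barrier has to be modified. The same argument with $s=1$ shows that a continuous safe feedback has no continuous extension to the closed disc. Finally, the closed loop has no equilibrium in the open disc. By the Poincar\'e--Bendixson theorem, no trajectory of a smooth feedback can stay a positive distance from the boundary.

\subsubsection*{Example 2}
Let $J$ be the rotation of $\R^2$ by a right angle, let $U=[-1,1]$, and consider
\[
\dot z=Jz+c(|z|^2,u)z,\qquad c(s,u):=1-2u^2+(2-s)u .
\]
Since $c(s,-1)=s-3$ and $c(s,1)=1-s$, the function $V=|z|^2$ is a CLF. The function $c$ is concave in $u$, and $c(s,0)=1$. Decreasing $V$ thus requires $u<0$ for $s<1$ and $u>0$ for $s>3$, and never allows $u=0$. No continuous feedback does this. However, $\mathcal R=\{0\}$, and $k_0=-1$ decreases $V$ near the origin. Proposition \ref{prop:stab}(ii) gives a smooth globally stabilizing feedback.

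\subsubsection*{Example 3}
We show that time-varying feedback cannot be added to the list in Theorem \ref{thm:eq}. We use the following results from differential topology.
\begin{enumerate}
\item[(T1)] There is an open set $Y\subset\R^4$ that is homeomorphic but not diffeomorphic to $\R^4$ \cite{df}.
\item[(T2)] If every compact subset of a smooth manifold lies in an open subset diffeomorphic to $\R^n$, then the manifold is diffeomorphic to $\R^n$. This is the Brown--Stallings lemma \cite{milnor}, which Wilson \cite{wilson} applied to regions of attraction.
\item[(T3)] The smooth structures on a smoothable manifold $M$ without boundary, of dimension at least five, are classified up to isotopy by the homotopy classes of maps from $M$ to the $2$-connected space $\mathrm{TOP}/\mathrm{O}$ \cite{ks}.
\item[(T4)] Homotopic smooth embeddings of a circle in a five-manifold are ambiently isotopic \cite{hirsch}.
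\end{enumerate}
Let $D_s\subset\R^4$ be the open ball of radius $s$ about the origin. After a translation and a scaling, $Y$ contains the closure of $D_1$. On the open set
\[
Z:=\{(\theta,y)\in\R\times Y:\ \theta<0\ \text{ or }\ y\in D_1\}\subset\R^5
\]
consider the kinematic model
\begin{equation}\label{eq:exo}
\dot\theta=2+\sin w_0,\qquad\dot y=(w_1,\dots,w_4),\qquad w\in\R^5 .
\end{equation}

\begin{proposition}\label{prop:clock}
System \eqref{eq:exo} has a smooth safe time-varying feedback on $Z$. It has no safe time-invariant feedback, continuous or not, and no CBF. Its cascade with $\dot w=u\in\R^5$ has a CBF and a smooth time-invariant safe feedback.
\end{proposition}
\begin{proof}
\emph{No time-invariant feedback.} By Theorem \ref{thm:eq}, it suffices to exclude a smooth safe feedback. Suppose that one exists. Since $1\le\dot\theta\le3$, we may use $\theta$ as time. The flow of $dy/d\theta$ from $\theta=-1$ to $\theta=0$ then carries $Y$ into $D_1$. The track of a compact set $K\subset Y$ is compact in $Z$. Multiply the vector field by a smooth function with compact support in $Z$ that equals one on this track, and extend it by zero to $\R\times Y$. Its flow gives a diffeomorphism of $Y$ that carries $K$ into $D_1$. Hence $K$ lies in an open subset of $Y$ diffeomorphic to $\R^4$. By (T2), this contradicts (T1).

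\emph{Compression with one more variable.} Let $\mathbb S:=\R/\mathbb Z$. The five-manifold $Y\times\mathbb S$ is homeomorphic to $\R^4\times\mathbb S$ and has the homotopy type of a circle. By (T3), there is a diffeomorphism $\Psi:\R^4\times\mathbb S\to Y\times\mathbb S$. The image of $\{0\}\times\mathbb S$ generates the fundamental group. By (T4), we may assume that this image is $\{0\}\times\mathbb S$. There are then $q>0$ and $0<q'<1/2$ with
\[
D_{q'}\times\mathbb S\subset\Psi(D_q\times\mathbb S),\quad
\Psi(D_{2q}\times\mathbb S)\subset D_{1/2}\times\mathbb S .
\]
A compactly supported radial vector field on $\R^4$ that vanishes on $D_q$ can carry any given compact set into $D_{2q}$ in unit time. Transport this field by $\Psi$. Then transport it by a radial diffeomorphism of $Y$, supported in $D_1$, that takes $D_{q'}$ onto $D_s$ and $D_{1/2}$ onto $D_{s'}$. We obtain the following fact. For every compact $K\subset Y$ and all $0<s<s'<1$, there is a smooth compactly supported vector field on $Y\times\mathbb S$ that vanishes on $D_s\times\mathbb S$ and whose time-one map carries $K\times\mathbb S$ into $D_{s'}\times\mathbb S$.

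\emph{A time-varying feedback.} Choose $0<s_1<s_2<\cdots$ tending to one. Choose recursively increasing compact sets $K_j$ that cover $Y$, and fields $X_j=(X_j^y,X_j^\phi)$ as above for $(K_j,s_j,s_{j+1})$, such that $K_{j+1}\times\mathbb S$ contains the support of $X_j$. Let $\beta_j\ge0$ be smooth, with integral one and compact support in $I_j:=(-2^{-j},-2^{-j-1})$. For $\theta\in I_j$, put $\phi:=n_j(t-\theta/2)\bmod1$ and prescribe
\begin{equation}\label{eq:tv}
\begin{aligned}
\dot\theta&=\Big(\frac12+\frac{\beta_j(\theta)X_j^\phi(y,\phi)}{n_j}\Big)^{-1},\\
\dot y&=\dot\theta\,\beta_j(\theta)X_j^y(y,\phi).
\end{aligned}
\end{equation}
For large $n_j$ we have $1<\dot\theta<3$, so $w_0=\arcsin(\dot\theta-2)$ realizes \eqref{eq:tv}. For all other $\theta$, set $w=0$. This feedback vanishes where $\theta>-2^{-j}$ and $y\in D_{s_j}$. It is therefore smooth on $\R\times Z$, also at $\theta=0$.

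On $I_j$, equation \eqref{eq:tv} gives $d(y,\phi)/d\theta=\beta_j(\theta)X_j(y,\phi)$. Crossing $I_j$ thus applies the time-one map of $X_j$. Consider a solution that starts, at any time, from $(\theta_0,y_0)$ with $\theta_0<0$. Choose $j$ with $y_0\in K_j$ and $\theta_0<-2^{-j}$. Until $\theta$ enters $I_j$, the variable $y$ stays in $K_j$. It is then carried into $D_{s_{j+1}}$, where it never moves again. If $\theta_0\ge0$, then $y$ is constant from the start. Hence the feedback is safe.

The last assertion follows from Theorem \ref{thm:back} with $m=5$.
\end{proof}

For stabilization, it has been known since \cite{cp} that an added integrator can remove an obstruction to static feedback. Proposition \ref{prop:clock} shows the same for safety.

\section{Conclusion}\label{sec:con}

When the input values can be joined by smooth paths, proper reciprocal CBFs characterize safety of open sets under smooth time-invariant feedback, with no affine structure. Discontinuous feedback, in the Krasovskii sense, adds nothing. Time-varying feedback can add something. However, for kinematics with at least two inputs, a kinetic layer with unbounded authority converts it into smooth time-invariant force feedback.

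We have not determined whether this conversion is possible with a single input, or whether an example like \eqref{eq:exo} exists in dimension below five. Bounds on the gains produced by \eqref{eq:corr}, and versions of Theorem \ref{thm:back} for bounded forces, are further questions for implementation.

\end{document}
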